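# Peer Offloading in Mobile Edge Computing: When a Finite Response Time Suffices for Optimal Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer offloading lets energy-constrained base stations (BSs) share computation tasks. For unit tasks with independent Bernoulli arrivals, He and Wang obtained an $O(1/V)$ utility gap with $O(V)$ worst-case response time. Their gap bound grows with the number $N$ of BSs. We improve this tradeoff in the same model, for nondecreasing concave $\nu$-Lipschitz utilities and unknown arrival rates. If every energy budget corresponds to a duty cycle in $[\epsilon,1-\epsilon]$, our online algorithm attains exactly the optimal long-run utility and serves every accepted task within $2+\lceil(1+\ln N)/(N\epsilon)\rceil$ slots. For arbitrary budgets and response time $L\ge2$, its gap is at most $\nu/(2(L-1))$, and no smaller bound holds for all networks. For each budget vector, an explicit integral determines the response time needed for a given worst-case gap, up to a factor depending only on the mean duty cycle. All response times exclude the round trip between BSs, which is added as in the earlier work.

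## I. Introduction

Mobile edge computing (MEC) places servers at base stations so that tasks can be processed close to their users. A single BS has little computing capacity and a limited energy supply. Peer offloading pools these resources by letting one BS process the tasks of another.

Real-time applications need a bound on the response time of every accepted task. He and Wang [1] studied how to maximize a utility of throughput under such a bound and under time-average energy constraints. Their main theorem [1, Thm. 3] gives response time $\lceil V\nu\rceil+2$ and utility gap $B/V$, where $V$ is tunable and $\nu$ bounds the marginal utilities. The drift constant $B$ in their proof is at least $N/2$. At response time $L$, their gap bound is therefore at least $N\nu/(2(L-2))$. It grows with the network and is positive for every finite $L$.

We show that the growth with $N$ can always be removed, and we determine for which budgets the gap can be removed altogether. We keep the model of [1], with unit tasks, independent Bernoulli arrivals and a central controller. As in [1], trip times between BSs are accounted for separately. We make three contributions.

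(1) We define an explicit integral $I(\ell)$ of the energy budgets. Without knowing the arrival rates, our algorithm attains long-run gap at most $\nu\ell$ with response time $\lceil I(\ell)\rceil+2$. If all budgets correspond to duty cycles strictly between 0 and 1, then $I(0)$ is finite and the gap is zero. If they lie in $[\epsilon,1-\epsilon]$ and $N\epsilon\ge1+\ln N$, three slots suffice.

(2) For every budget vector with mean duty cycle $p\in(0,1)$, we give an instance on which gap $\nu\ell$ requires response time at least $p(1-p)I(\ell)/60$. This holds for every online algorithm, even one that knows the rates.

(3) For all budgets and all $L\ge2$, our algorithm attains gap at most $\nu/(2(L-1))$, which improves the bound of [1] by a factor greater than $N$. For each $L$, this is exactly the best bound that holds for all networks, even if future arrivals are known.

Section II discusses earlier work and Section III sets up the model. Section IV gives the lower bounds. Section V develops the algorithm and states the main result, Theorem 3. Section VI treats implementation, and Section VII concludes.

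## II. Related Works

Chen, Zhou and Xu [2] studied online peer offloading under long-term energy budgets, with average delay as the objective. The work closest to ours is [1], which adapts the head-of-line technique of Neely [3] to obtain worst-case guarantees. Its main theorem uses the arrival rates. In the variant that does not [1, Sec. V-F], the constant $B$ acquires a term proportional to $V$, so the stated gap bound no longer tends to zero. The $O(1/V)$-$O(V)$ tradeoff also appears in recent MEC work on average delay [4].

Better tradeoffs are known in other models. Neely [5] obtained gap $O(1/V)$ with $O(\log V)$ average delay. Supittayapornpong and Neely [6] obtained a gap and a drop rate exponentially small in the buffer size, assuming a unique and sharp dual optimum. Qu and Varma [7] classified the tradeoff between reward and mean queue length for one queue with controlled arrivals. These bounds concern average delay or backlog and leave a positive gap. Yu and Neely [8] obtained a vanishing gap with bounded queues, for fixed link capacities and freely chosen source rates. Our zero-gap result allows random arrivals and gives every accepted task a hard deadline.

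Our potential function is modeled on the explicit solution of a Brownian drift control problem by Ata, Harrison and Shepp [9], which builds on George and Harrison [10]. In [9] the control cost is given, and a buffer limit approximates the deadline. We need an exact deadline in discrete time, uniformly over $N$ unknown energy prices. For this we use a different weight in the potential and iterate a two-point inequality, in the manner of Bobkov [11]. We also use Hoeffding's comparison theorem [12], systematic sampling [13], online gradient descent [14], auxiliary variables as in [1], [3], and Kingman's second-moment argument [15].

## III. System Model

There are $N\ge2$ BSs and time is slotted. The arrivals $A_n(t)\in\{0,1\}$ are independent over $n$ and $t$, with means $\lambda_n$. Each BS can process one task per slot, of any origin. A task arriving in slot $t$ can be processed from slot $t+1$ on. An algorithm has *response time* $L$ if every such task that it serves is processed by slot $t+L$. This is the relaxed problem $P_r$ of [1], in which forwarding is instantaneous. Trip times are restored in Section VI.

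BS $m$ consumes energy $e_m^1$ in a busy slot and $e_m^0<e_m^1$ in an idle one. Its time-average budget $E_m^{aver}\ge e_m^0$ is equivalent to the duty cycle
$$c_m=\min\{1,(E_m^{aver}-e_m^0)/(e_m^1-e_m^0)\}.$$
An algorithm is *feasible* if each BS $m$ processes at most $c_mT+o(T)$ tasks in expectation in the first $T$ slots. Put
$$C=\sum_mc_m,\qquad p=C/N,\qquad q=1-p.$$
We exclude the trivial cases $p=0$ and $p=1$.

The utility is $g(\mathbf y)=\sum_ng_n(y_n)$, where each $g_n$ is nondecreasing, concave and $\nu$-Lipschitz on $[0,1]$, with $\nu>0$. Let $T\bar y_n(T)$ be the expected number of tasks that arrive at BS $n$ in the first $T$ slots and are served. Throughput is limited by the arrivals and by the total budget, so no feasible algorithm with finite response time has long-run utility above
$$g^*=\max\Big\{g(\mathbf y):\ 0\le y_n\le\lambda_n,\ \sum_ny_n\le C\Big\}.\tag{1}$$
This is the upper bound of [1, Thm. 2]. The *gap* of an algorithm is $g^*-\liminf_Tg(\bar{\mathbf y}(T))$.

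Number the BSs so that $c_1\ge\dots\ge c_N$, and define
$$d_k=\sum_{m\le k}(1-c_m),\qquad u_k=\sum_{m>k}c_m.$$
Thus $d_k$ is the rate at which the first $k$ BSs must idle, and $u_k$ is the rate at which the others can help. Note that $d_k-u_k=k-C$. For $\ell\ge0$ let
$$I(\ell)=\int_0^1\max_{1\le k\le N-1}\frac{1-k/N}{\ell+a\,d_k+(1-a)\,u_k}\,da\ \in(0,\infty].\tag{2}$$
Throughout, $X$ is binomial with parameters $N$ and $p$, and
$$\ell_1=\max_{0\le k\le N-1}\big(\mathbb E(X-k)^+-u_k\big).$$
The term $k=0$ vanishes, so $\ell_1\ge0$. We will also use
$$\int_0^1\frac{da}{1-a+a\beta}=\frac{\ln(1/\beta)}{1-\beta}\le1+\ln\frac1\beta,\qquad0<\beta<1.\tag{3}$$

## IV. Limits Under Known Arrival Rate

The algorithms in this section may know the rates, randomize, and drop tasks after accepting them.

**Theorem 1.** *Fix any budgets, and let $\lambda_n=p$ and $g_n(y)=\nu y$ for all $n$. If a feasible online algorithm has response time $L$ and gap at most $\nu\ell$, then*
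$$L\ge\frac{pq}{60}\,I(\ell).$$
*If $L=1$, then also $\ell\ge\ell_1$.*

*Proof:* See Appendix A. ∎

For example, take two BSs with budgets $(0.9,0.1)$ and rates $(0.5,0.5)$. Both receive a task in a quarter of the slots, but the second BS can work in only a tenth of them. With $L=1$, at least $\ell_1=0.15$ tasks per slot are lost.

This example shows that the assertion in [1, Sec. IV], that known rates always permit zero gap with $L=1$, needs a restriction. The index sought in case (2) of that construction does not exist here, because $1-0.5^2<0.9$. By Theorems 1 and 3, the assertion holds for all rates and utilities exactly when $\ell_1=0$.

The next bound has the exact constant.

**Theorem 2.** *For every integer $L\ge2$ and every $\eta>0$, there is an instance on which every feasible algorithm with response time $L$ has gap at least $\nu/(2(L-1))-\eta$, even if it knows all future arrivals.*

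*Proof:* See Appendix B. ∎

## V. Algorithm Under Unknown Arrival Rate

In [1], the virtual queues that price throughput and energy are compared directly with waiting times. More accurate prices therefore require longer waits. We instead learn the prices on a slow timescale and enforce the deadline by a separate rule that works for every price vector. Until Theorem 3, we scale the utilities so that $\nu=1$.

### A. Problem Transformation

We first treat tasks as divisible and keep all accepted work in one logical first-in-first-out (FIFO) queue. Let $\boldsymbol\pi\in[0,\infty)^N$ be a vector of energy prices. BS $m$ is *awake* if $\pi_m<1$ and *asleep* otherwise.

The controller uses a buffer size $Z\ge0$, a continuous convex nondecreasing potential $U$ on $[0,Z]$, and a minimum service function $s$ on $[0,Z]$. A service vector $\boldsymbol\mu\in[0,1]^N$ is *allowed at backlog $z$* if it vanishes on sleeping BSs and $\sum_m\mu_m\ge s(z)$. The cost of handling $j\ge0$ units of new work is
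$$\Psi(z,j)=\min\Big\{\rho+\boldsymbol\pi\cdot\boldsymbol\mu+U\Big(z+j-\rho-\sum_m\mu_m\Big)\Big\}.$$
The minimum is over refused amounts $\rho\in[0,j]$ and allowed $\boldsymbol\mu$ that keep the argument of $U$ in $[0,Z]$. It is $+\infty$ if there is no such choice.

**Definition 1.** The triple $(Z,U,s)$ is an *$(L,\ell)$-plan* for $\boldsymbol\pi$ if the following hold.

- (P1) The functions $s(z)$ and $\psi(z)=z-s(z)$ are nonnegative and nondecreasing, and the iterate $\psi^{L-1}(Z)$ is zero.
- (P2) $\mathbb E\,\Psi(z,X)\le U(z)+\boldsymbol\pi\cdot\mathbf c+\ell$ for all $z\in[0,Z]$.

Property (P1) will give the deadline and (P2) the utility bound. Neither involves the arrival rates.

**Lemma 1.** *Let the integer $L\ge1$ and the number $\ell\ge0$ satisfy at least one of*

- *(a) $L\ge I(\ell)+2$;*
- *(b) $L\ge2$ and $\ell\ge q/(2(L-1))$;*
- *(c) $\ell\ge\ell_1$.*

*Then every price vector has an $(L,\ell)$-plan.*

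*Proof:* Appendix C constructs the plans explicitly. ∎

### B. Drift-Plus-Penalty Bound

Let $\mathbf w\in[0,1]^N$ be a vector of throughput prices. Given a plan, a backlog $z$ and arrivals $\mathbf A$, the controller chooses admissions $\mathbf x$ and the service $\boldsymbol\mu$ of the next slot by solving
$$\begin{aligned}\max\quad&\mathbf w\cdot\mathbf x-\boldsymbol\pi\cdot\boldsymbol\mu-U(z')\\ \text{s.t.}\quad&0\le x_n\le A_n,\quad\boldsymbol\mu\text{ allowed at }z,\\&z'=z+\textstyle\sum_nx_n-\sum_m\mu_m\in[0,Z].\end{aligned}\tag{4}$$

**Lemma 2.** *Let the $A_n$ be independent Bernoulli variables, and let $\mathbf y$ satisfy $0\le y_n\le\mathbb EA_n$ and $\sum_ny_n\le C$. Under an $(L,\ell)$-plan, problem (4) is feasible for every $z\in[0,Z]$, and its solution satisfies*
$$\mathbb E\big[U(z')-U(z)-\mathbf w\cdot(\mathbf x-\mathbf y)+\boldsymbol\pi\cdot(\boldsymbol\mu-\mathbf c)\big]\le\ell.\tag{5}$$

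*Proof:* The function $\Psi(z,\cdot)$ is convex, being a partial minimum of a jointly convex problem. It is also nondecreasing. Indeed, a decrease in $j$ can be absorbed by lowering first $\rho$, then the new backlog, and finally $\boldsymbol\mu$. None of these steps raises the cost, and in the last one the total service remains at least $z\ge s(z)$. By (P2), $\Psi(z,0)$ is finite, so (4) is feasible with $\mathbf x=0$.

For the analysis, thin the arrivals independently to Bernoulli variables $\tilde A_n\le A_n$ with means $y_n$. Let $\tilde X=\sum_n\tilde A_n$. Removing an amount $\rho$ from $\tilde{\mathbf A}$ lowers $\mathbf w\cdot\tilde{\mathbf A}$ by at most $\rho$. Hence the value of (4) is at least $\mathbf w\cdot\tilde{\mathbf A}-\Psi(z,\tilde X)$.

Hoeffding's theorem [12, Thm. 3] states that, among sums of $N$ independent Bernoulli variables with a given total mean, the binomial maximizes the expectation of every convex function. Since $\mathbb E\tilde X\le Np$ and $\Psi(z,\cdot)$ is nondecreasing, $\mathbb E\Psi(z,\tilde X)\le\mathbb E\Psi(z,X)$. Now (P2) gives (5). ∎

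### C. Algorithm Design

Fix an integer $K\ge1$ and divide time into frames of $F=KL$ slots. Start with an empty queue and $\mathbf w=\boldsymbol\pi=0$. Each frame has four steps.

1. Build the plan of Lemma 1 for the current $\boldsymbol\pi$. Choose $\gamma_n\in[0,1]$ to maximize $g_n(\gamma_n)-w_n\gamma_n$. Draw a fresh uniform offset $\zeta\in[0,1)$.

2. In each slot, solve (4) and replace $z$ by $z'$. In the last $L-1$ slots of the frame, use $\mathbf A=0$, so that all arrivals are refused.

3. Round these decisions as they are made. Lay the amounts $x_n$ end to end on $[0,\infty)$ as half-open intervals, ordered by slot and then by BS. Do the same with the amounts $\mu_m$ on a second copy of $[0,\infty)$. Accept a task if its interval contains a point of $\zeta+\mathbb Z$. Process it at the BS and in the slot whose service interval contains the same point.

4. Let $F\hat x_n$ be the number of tasks accepted at BS $n$ in this frame, and $F\hat\mu_m$ the number assigned to BS $m$. With $[\cdot]_0^1$ denoting projection onto $[0,1]$, update
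$$w_n\leftarrow\Big[w_n+\frac{\gamma_n-\hat x_n}K\Big]_0^1,\qquad\pi_m\leftarrow\Big(\pi_m+\frac{\hat\mu_m-c_m}K\Big)^+.\tag{6}$$

Call this algorithm $\mathcal A_K$. The algorithm $\mathcal A_\infty$ runs $\mathcal A_K$ for $K^2$ frames, successively for $K=1,2,\dots$, and resets the prices each time.

### D. Performance Analysis

**Theorem 3.** *In the model of Section III, let $(L,\ell)$ satisfy (a), (b) or (c) of Lemma 1. For all arrival rates and utilities, the following hold.*

1. *$\mathcal A_K$ and $\mathcal A_\infty$ accept or refuse each task on arrival, and serve every accepted task within $L$ slots.*
2. *$\mathcal A_K$ has gap at most $\nu(\ell+2N/K)$. On every sample path, BS $m$ processes at most $c_mT+(K+3)KL$ tasks in any $T$ consecutive slots.*
3. *$\mathcal A_\infty$ meets the time-average energy budgets on every sample path, and*
$$\liminf_{T\to\infty}g(\bar{\mathbf y}(T))\ge g^*-\nu\ell.$$

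*Proof:* See Appendix D. ∎

Unlike $V$ in [1], the parameter $K$ has no effect on the response time.

**Corollary 1.** *Let $b=\sum_m\min\{c_m,1-c_m\}$. The algorithm $\mathcal A_\infty$ can attain each of the following.*

| Budgets | Response time | Gap at most |
|---|---|---|
| arbitrary | any $L\ge2$ | $\dfrac{\nu(1-p)}{2(L-1)}$ |
| $b>0$ | any $L\ge3$ | $\dfrac{\nu b/2}{\exp(b(L-2)/2)-1}$ |
| all in $[\epsilon,1-\epsilon]$, $\epsilon>0$ | $2+\Big\lceil\dfrac{1+\ln N}{N\epsilon}\Big\rceil$ | $0$ |
| all equal | $1$ | $0$ |

*Proof:* The first row is (b). For the second, $ad_k+(1-a)u_k\ge b\min\{a,1-a\}$, so $I(\ell)\le(2/b)\ln(1+b/(2\ell))$.

For the third, $d_k\ge k\epsilon$ and $u_k\ge(N-k)\epsilon$. The integrand of $I(0)$ is then at most $1/(N\epsilon(1-a+a/N))$, and (3) applies.

For the last, $(X-k)^+\le(1-k/N)X$ and $u_k=(N-k)p$, so $\ell_1=0$. ∎

Let $L^*(\ell)$ be the least response time at which feasible online algorithms can attain gap at most $\nu\ell$ for all rates and utilities. Theorems 1 and 3 give
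$$\max\Big\{1,\frac{pq}{60}I(\ell)\Big\}\le L^*(\ell)\le\lceil I(\ell)\rceil+2,$$
whether or not the rates are known. When finite, the two sides differ by a factor of at most $3+60/(pq)$.

For a fixed budget vector, the best worst-case gap therefore behaves in one of three ways as $L$ grows.

- If all $c_m\in\{0,1\}$, it is $\Theta(1/L)$. For the lower bound, the term $k=C$ gives $I(\ell)\ge q/\ell$.
- If some but not all $c_m$ lie in $\{0,1\}$, it is $\exp(-\Theta(L))$. Here the term $k=1$ or $k=N-1$ gives $I(\ell)\ge N^{-2}\ln(1+N/\ell)$.
- If no $c_m$ lies in $\{0,1\}$, it is zero from a finite $L$ on.

## VI. Practical Considerations

### A. Trip Times

Let $\delta^{max}$ be the largest one-way trip time. Following [1, Thm. 1], forward each task in its assigned slot and postpone all processing by $\delta^{max}$ slots. Throughput and energy rates are unchanged, and the response time becomes at most $L+2\delta^{max}$.

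Thus a total deadline $L^{max}\ge2\delta^{max}+2$ permits gap at most
$$\frac{\nu}{2(L^{max}-2\delta^{max}-1)}.$$
This is again the best bound valid for all networks. In the instances of Appendix B, tasks arrive only at BSs with zero budget. If all trip times equal $\delta^{max}$, each forwarded task has a window of $L^{max}-2\delta^{max}$ slots, and the same proof applies after a time shift.

### B. Complexity

To solve (4), first assign $s(z)$ units of service to the cheapest awake BSs. What remains is a separable concave problem with one balance equation. At multiplier $v$, it admits tasks with $w_n>v$ and uses awake BSs with $\pi_m<v$. Its new backlog maximizes $vz'-U(z')$, which has a closed form for each plan in Appendix C.

Sorting and scanning the $2N$ prices therefore solves (4). Evaluating $s(z)$ takes at most $N$ binary searches. A slot costs $O(N\log N)$ real operations, counting a logarithm as one, compared with $O(N^3)$ in [1]. Each frame also needs $N$ scalar concave maximizations.

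## VII. Conclusion

For peer offloading with unit tasks and independent Bernoulli arrivals, we determined the worst-case tradeoff between utility and response time up to a factor depending on the mean duty cycle. For $0<p<1$, a finite response time gives optimal utility on all instances exactly when every duty-cycle budget lies strictly between 0 and 1.

The utility guarantees are long-run statements, and we have not optimized the convergence time. The energy excess of $\mathcal A_\infty$ is shown only to be sublinear in time, whereas it is bounded for $\mathcal A_K$ and in [1]. Faster convergence and a characterization with constants independent of $p$ remain open.

## Appendix A: Proof of Theorem 1

The throughput has lower limit at least $C-\ell$, so tasks are lost at upper rate at most $\ell$.

*Step 1: two direct bounds.* If $L=1$, the first $k$ BSs process at most $\mathbb E\min\{X,k\}$ tasks per slot on average. Hence $C-\ell\le C-\mathbb E(X-k)^++u_k$ for each $k$, which gives $\ell\ge\ell_1$.

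For any $L$, BS 1 must idle after $L$ consecutive slots without arrivals. Hence $C-\ell\le1-q^{NL}+u_1$, that is,
$$\ell+d_1\ge q^{NL}.\tag{7}$$

*Step 2: an inequality for the backlog.* Say that a task arriving in slot $t$ *leaves* when it is served, or in slot $t+L$ if it is never served. Let $M(t)$ tasks leave in slot $t$, with $M(-1)=0$. The first $k$ BSs account for at most $k$ of them. Thus the upper time average of $\mathbb E(M(t)-k)^+$ is at most $u_k+\ell$.

Split slot $t$ into $N$ steps. In its $n$th step, add $A_n(t)$ to a counter and subtract $M(t-1)/N$. Numbering all steps consecutively, write this as
$$Y_{i+1}=Y_i+\xi_i-m_i,\qquad Y_0=0.$$
Since the algorithm is online, the Bernoulli variable $\xi_i$ is independent of $Y_i$. The counter is nonnegative and contains only tasks from the last $L+2$ slots. It therefore lies in the finite set $[0,Z]\cap N^{-1}\mathbb Z$, where $Z=3NL$ in this appendix.

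Let $Y$ be distributed as a subsequential limit of the time-averaged laws of $Y_i$, and put $S(x)=\mathbb E(Y-x)^+$. For $1\le k\le N-1$ write $\kappa=k/N$ and $\varepsilon_k=(u_k+\ell)/N$. Averaging the inequality
$$(Y_i+\xi_i-\kappa-x)^+\le(Y_{i+1}-x)^++(m_i-\kappa)^+$$
gives, for every real $x$,
$$pS(x+\kappa-1)+qS(x+\kappa)\le S(x)+\varepsilon_k.\tag{8}$$
Taking $x$ to be the largest point in the support of $Y$ shows that $\varepsilon_k>0$. Define
$$h_k(a)=\frac{\varepsilon_k+a(\kappa-p)}{1-\kappa},\qquad\text{so that}\qquad NI(\ell)=\int_0^1\max_k\frac{1}{h_k(a)}\,da.$$
We bound this integral separately for two groups of indices.

*Step 3: indices with $\kappa\le(1+p)/2$.* This group contains $k=1$. Let $h$ be the minimum of $h_k$ over the group. It is concave, $h(0)>0$, and (7) gives $h(1)\ge\beta:=q^{NL}/N$.

Let $x(\cdot):[0,1]\to[0,Z]$ be a nonincreasing function that maps the uniform law to the law of $Y$. Take $0\le a<a+\eta\le1$ and $x=x(a)$. Then $S(x)=\int_0^a(x(a')-x)\,da'$, and
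$$\begin{aligned}S(x+\kappa)&\ge S(x)-a\kappa,\\S(x+\kappa-1)&\ge S(x)+a(1-\kappa)+\eta\,[1-\kappa-x(a)+x(a+\eta)].\end{aligned}$$
Substituting in (8) gives
$$p\eta\,[1-\kappa-x(a)+x(a+\eta)]\le(1-\kappa)h_k(a).$$
Choose $k$ attaining $h(a)$ and $\eta=2h(a)/p$. Provided $a+\eta\le1$, we obtain
$$x(a)-x(a+\eta)\ge(1-\kappa)/2\ge q/4.$$

Start at $a=0$, and move from $a$ to $a+2h(a)/p$ as long as $h(a)\le p(1-a)/4$. There are at most $4Z/q$ moves. Each covers at most half of $[a,1]$, so concavity gives $h\ge h(a)/2$ along it. Each move thus contributes at most $4/p$ to $\int1/h$, for a total of at most $48NL/(pq)$.

At the final point $a$, concavity gives, for $t\in[0,1]$,
$$h(a+t(1-a))\ge\tfrac14p(1-a)(1-t+t\beta).$$
By (3), the integral over $[a,1]$ is at most
$$\frac4p\Big(1+\ln N+NL\ln\frac1q\Big)\le\frac4p\Big(N+\frac{NLp}q\Big)\le\frac{4NL}{pq}.$$
Hence $\int_0^1da/h(a)\le52NL/(pq)$.

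*Step 4: indices with $\kappa>(1+p)/2$.* For $\eta>0$, let $\omega(\eta)$ be the largest $1-\kappa$ among these indices with $\varepsilon_k\le\eta$, or zero if there is none. Let $\chi(\eta)$ be the unique solution of $S(x)=\eta$. The function $\chi$ is decreasing and $-\eta\le\chi(\eta)\le Z$.

By (8), $S(\chi(\eta)-\omega(\eta))\le2\eta/p$, so $\omega(\eta)\le\chi(\eta)-\chi(2\eta/p)$. For small $\eta_0>0$ it follows that
$$\int_{\eta_0}^{p/2}\omega(\eta)\frac{d\eta}\eta\le\int_{\eta_0}^{2\eta_0/p}\chi(\eta)\frac{d\eta}\eta-\int_{p/2}^1\chi(\eta)\frac{d\eta}\eta\le(Z+1)\ln\frac2p.$$
Each index in this group has $(1-\kappa)h_k(a)\ge\max\{\varepsilon_k,aq/2\}$. Therefore
$$\frac1{h_k(a)}\le\int_{aq/2}^\infty\omega(\eta)\frac{d\eta}{\eta^2}.$$
Integrate over $a\in[0,1]$, and use $\omega\le1$ and $\ln(2/p)\le1/p$. The group contributes at most
$$\int_0^\infty\omega(\eta)\min\Big\{1,\frac{2\eta}q\Big\}\frac{d\eta}{\eta^2}\le\frac2q(Z+1)\ln\frac2p+\frac2p\le\frac{8NL}{pq}.$$
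Together with Step 3, this gives $I(\ell)\le60L/(pq)$. ∎

## Appendix B: Proof of Theorem 2

Take $k$ BSs with $c_m=1$ and no arrivals, and $k^2$ BSs with $c_m=0$ and arrival rate $1/k$. Let $g_n(y)=\nu y$, so that $g^*=\nu k$. Let $\xi(t)$ be the number of arrivals in slot $t$ minus $k$. Then
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=k-1,\qquad\mathbb E\xi^4\le4k^2.$$

Let $D(t)$ count the arrivals of slot $t$ that the first $k$ BSs never serve. The other BSs serve at rate zero, so the gap is $\nu$ times the upper time average of $\mathbb ED(t)$. Let $Q(t)$ count the tasks that arrive before slot $t$ and are served by the first $k$ BSs after slot $t$. With $Z=k(L-1)$,
$$0\le Q(t)\le Z,\qquad Q(t+1)\ge Q(t)+\xi(t)-D(t).$$

Let $Y(0)=0$, and let $Y(t+1)$ be the projection of $Y(t)+\xi(t)$ onto $[0,Z]$. Define the overflow $O(t)=(Y(t)+\xi(t)-Z)^+$ and the underflow $R(t)=(-Y(t)-\xi(t))^+$. On every sample path,
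$$O(t)+(Y(t+1)-Q(t+1))^+\le D(t)+(Y(t)-Q(t))^+.\tag{9}$$
Indeed, if $R(t)>0$, the left side is zero. Otherwise $O(t)+Y(t+1)-Q(t+1)\le D(t)+Y(t)-Q(t)$, and $O(t)>0$ implies $Y(t+1)=Z\ge Q(t+1)$.

Since $Y$ is a finite Markov chain, $\mathbb EO(t)$ has a limiting time average $o$. Since $\mathbb E\xi=0$, the time average of $\mathbb ER(t)$ is also $o$. Summing (9) shows that the gap is at least $\nu o$.

To bound $o$, use
$$(Y(t)+\xi(t))^2=Y(t+1)^2+2ZO(t)+O(t)^2+R(t)^2.$$
Because $O+R\le|\xi|$, we have $O^2+R^2\le k^{3/4}(O+R)+\xi^4/k^{3/2}$. Taking expectations and time averages yields
$$o\ge\frac{k-1-4\sqrt k}{2k(L-1)+2k^{3/4}}.$$
The right side tends to $1/(2(L-1))$ as $k\to\infty$. ∎

## Appendix C: Proof of Lemma 1

Let $\sigma_m=\min\{\pi_m,1\}$, and renumber the BSs so that $\sigma_1\le\dots\le\sigma_N$. The numbers $d_k$ and $u_k$ keep their values. In the new numbering,
$$\sum_{m\le k}(1-c_m)\ge d_k,\qquad\sum_{m>k}c_m\ge u_k.\tag{10}$$

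### Condition (a)

On $\mathcal V=[\sigma_1,\sigma_N]$ define $\alpha(v)=|\{m:\sigma_m\le v\}|/N$ and
$$r(v)=\frac1N\Big(\ell+\sum_m\big[(1-c_m)(v-\sigma_m)^++c_m(\sigma_m-v)^+\big]\Big).$$
The function $r$ is convex, with right derivative $\alpha-p$. If $\sigma_1<\sigma_N$, then $r>0$ on $\mathcal V$. This is clear for $\ell>0$. For $\ell=0$, finiteness of $I(0)$ forces $d_1>0$ and $u_{N-1}>0$, so all $c_m$ lie in $(0,1)$.

Put
$$\tau(v)=\int_{\sigma_1}^v\frac{\alpha(1-\alpha)}r,\qquad G(v)=\int_{\sigma_1}^v\tau,$$
$$Z=\tau(\sigma_N),\qquad U(z)=\max_{v\in\mathcal V}\,(vz-G(v)).$$
If $\sigma_1=\sigma_N$, the integrals are zero. The function $U$ is continuous, convex and nondecreasing. Since $G$ is convex, $U(\tau(v))=v\tau(v)-G(v)$.

We need two inequalities. The first controls the drift, and the second controls the time needed to empty the buffer.

**Lemma 3.** *For $v_0,v_1\in\mathcal V$ and $\bar v=qv_0+pv_1$,*
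$$\Gamma(v_0,v_1):=pq(v_1-v_0)-qr(v_0)-pr(v_1)-\big[qG(v_0)+pG(v_1)-G(\bar v)\big]\le0.$$

*Proof:* Suppose that the maximum of $\Gamma$ on $\mathcal V^2$ is positive, and let $(v_0,v_1)$ attain it. The bracket is nonnegative, so
$$\Delta:=pq(v_1-v_0)-qr(v_0)-pr(v_1)>0.$$
In particular $v_0<v_1$. From $r'=\alpha-p$ we get
$$\Delta=q\int_{v_0}^{v_1}\alpha-r(v_1)=p\int_{v_0}^{v_1}(1-\alpha)-r(v_0).$$

Suppose first that $r(v_1)\ge r(v_0)$. By convexity, $r\le r(v_1)$ on $[v_0,v_1]$. Since $\alpha$ is nondecreasing and $v_1-\bar v=q(v_1-v_0)$,
$$\int_{\bar v}^{v_1}\alpha\ge q\int_{v_0}^{v_1}\alpha>r(v_1).$$
The left limit $\alpha(v_1-)$ is less than 1, so
$$\tau(v_1)-\tau(\bar v)\ge\frac{1-\alpha(v_1-)}{r(v_1)}\int_{\bar v}^{v_1}\alpha>1-\alpha(v_1-).$$
The left derivative of $\Gamma$ in $v_1$ is $p[1-\alpha(v_1-)-\tau(v_1)+\tau(\bar v)]$, which is therefore negative. Lowering $v_1$ increases $\Gamma$, a contradiction.

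Suppose instead that $r(v_0)>r(v_1)$. Then $r\le r(v_0)$ on $[v_0,v_1]$, and
$$\int_{v_0}^{\bar v}(1-\alpha)\ge p\int_{v_0}^{v_1}(1-\alpha)>r(v_0).$$
Since $\alpha(v_0)>0$, this gives $\tau(\bar v)-\tau(v_0)>\alpha(v_0)$. The right derivative of $\Gamma$ in $v_0$ is $q[\tau(\bar v)-\tau(v_0)-\alpha(v_0)]>0$, again a contradiction. ∎

**Lemma 4.** *For every price vector, $\int_{\mathcal V}(1-\alpha)/r\le NI(\ell)$.*

*Proof:* Assume $\sigma_1<\sigma_N$. Write $Nr=R_0+R_1$, where
$$R_0(v)=\ell v+\sum_m(1-c_m)(v-\sigma_m)^+,\qquad R_1(v)=\ell(1-v)+\sum_mc_m(\sigma_m-v)^+.$$
Both are nonnegative, so $a(v)=R_1/(R_0+R_1)$ lies in $[0,1]$. It is continuous and piecewise smooth. On $(\sigma_k,\sigma_{k+1})$ we have $\alpha=k/N$, and (10) gives $R_0'\ge\ell+d_k$ and $-R_1'\ge\ell+u_k$. Hence
$$-a'=\frac{aR_0'-(1-a)R_1'}{Nr}\ge\frac{\ell+ad_k+(1-a)u_k}{Nr}.$$
So $a$ is decreasing, and $(1-\alpha)/r$ is at most $-Na'$ times the integrand of (2) at $a(v)$. Changing variables from $v$ to $a$ proves the lemma. ∎

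*The minimum service function.* For $z\in[0,Z+1]$ define
$$\theta_m(z)=\min\Big\{\frac1N,\Big(z-\tau(\sigma_m)-\frac{m-1}N\Big)^+\Big\},\qquad\varphi(z)=z-\sum_m\theta_m(z).$$
Each $\theta_m$ rises with slope 1 on an interval of length $1/N$, which we call its ramp. The ramps are ordered by $m$ and have disjoint interiors. The first starts at 0 and the last ends at $Z+1$. Thus $\varphi$ is nondecreasing, is 1-Lipschitz, and takes values in $[0,Z]$. Set
$$s(z)=z-\varphi^N(z),\qquad z\in[0,Z].$$

For each $z\in[0,Z+1]$ there is $v=v(z)\in\mathcal V$ such that
$$\varphi(z)=\tau(v),\qquad\theta_m(z)=\tfrac1N\ \text{ if }\sigma_m<v,\qquad\theta_m(z)=0\ \text{ if }\sigma_m>v.\tag{11}$$
On ramp $m$, take $v=\sigma_m$. Between ramps $m$ and $m+1$, solve $\tau(v)=z-m/N$.

*Property (P1).* The functions $s$ and $\psi=\varphi^N$ are nonnegative and nondecreasing by the properties of $\varphi$. Consider the nonincreasing sequence $\varphi^i(Z)$, $i\ge1$. By (11), a step that lands above $\tau(\sigma_k)$ has length at least $k/N$. The number of terms in $(\tau(\sigma_k),\tau(\sigma_{k+1})]$ is therefore at most
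$$1+\frac Nk\big(\tau(\sigma_{k+1})-\tau(\sigma_k)\big)=1+\int_{\sigma_k}^{\sigma_{k+1}}\frac{1-\alpha}r.$$
By Lemma 4, at most $N-1+NI(\ell)<N(L-1)$ terms are positive. Hence $\psi^{L-1}(Z)=0$.

*Property (P2).* By (11) and the definition of $r$, with $v=v(z)$,
$$\begin{aligned}\sum_m\sigma_m\theta_m(z)+U(\varphi(z))&=vz-G(v)-\frac1N\sum_m(v-\sigma_m)^+\\&=v(z-p)-G(v)-r(v)+\frac{\ell+\boldsymbol\sigma\cdot\mathbf c}N.\end{aligned}$$
Let $z\in[0,Z]$, and let $\xi$ be Bernoulli with mean $p$. Apply this identity at $z+\xi$, with $v_0=v(z)$ and $v_1=v(z+1)$. Lemma 3 gives
$$\begin{aligned}\mathbb E\Big[\sum_m\sigma_m\theta_m(z+\xi)+U(\varphi(z+\xi))\Big]&=\bar vz-G(\bar v)+\Gamma(v_0,v_1)+\frac{\ell+\boldsymbol\sigma\cdot\mathbf c}N\\&\le U(z)+\frac{\ell+\boldsymbol\pi\cdot\mathbf c}N.\end{aligned}\tag{12}$$

Write $X=\xi_1+\dots+\xi_N$ with independent copies of $\xi$. Put $z_0=z$ and $z_i=\varphi(z_{i-1}+\xi_i)$. For an awake BS let $\mu_m=\sum_i\theta_m(z_{i-1}+\xi_i)\le1$. For a sleeping BS let $\mu_m=0$, and let $\rho$ be the total of the corresponding sums over all sleeping BSs. Then $z_N=z+X-\rho-\sum_m\mu_m\in[0,Z]$.

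A sleeping BS has $\sigma_m=\sigma_N=1$, so its ramp lies in $[Z,Z+1]$. Step $i$ thus contributes at most $\xi_i$ to $\rho$, and $\rho\le X$. Moreover, $z_i\ge\varphi^i(z)$, each $\theta_m$ is nondecreasing, and those of sleeping BSs vanish on $[0,Z]$. Hence
$$\sum_m\mu_m\ge\sum_{i=0}^{N-1}\sum_m\theta_m(\varphi^i(z))=s(z).$$
So $(\rho,\boldsymbol\mu)$ is admissible in the definition of $\Psi(z,X)$. Summing (12) over the $N$ steps proves (P2).

### Condition (b)

Let $C'$ be the total budget of the awake BSs. If $C'=0$, take $Z=0$ and $U=s=0$. Refusing everything has expected cost $C\le\boldsymbol\pi\cdot\mathbf c$, as required.

Otherwise, take
$$\beta=C'/C,\qquad Z=C'(L-1),\qquad U(z)=\frac{z^2}{2Z},\qquad s(z)=\min\{z,C'\}.$$
Property (P1) is immediate. Let $Y=z+\beta X-C'$. Refuse the amount $(1-\beta)X+(Y-Z)^+$, which is at most $X$. Serve $\min\{z+\beta X,C'\}$, divided among the awake BSs in proportion to their budgets. The new backlog is $\min\{Y^+,Z\}$, so
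$$\Psi(z,X)\le(1-\beta)X+\sum_{m\text{ awake}}\pi_mc_m+H(Y),$$
where $H(y)=U(\min\{y^+,Z\})+(y-Z)^+$.

The first two terms have total expectation at most $\boldsymbol\pi\cdot\mathbf c$, because sleeping BSs have $\pi_m\ge1$. The derivative of $H$ is $(1/Z)$-Lipschitz, and $Y$ has mean $z$ and variance $\beta^2Cq$. Hence $\mathbb EH(Y)\le U(z)+\beta q/(2(L-1))$, which proves (P2).

### Condition (c)

Take $Z=0$ and $U=s=0$, so that (P1) holds. Give $j$ tasks to the $j$ cheapest BSs, refusing those that would go to sleeping BSs. With $\sigma_0=0$,
$$\Psi(0,j)\le\sum_{m\le j}\sigma_m=\sum_{k=0}^{N-1}(\sigma_{k+1}-\sigma_k)(j-k)^+.$$
By (10), $\boldsymbol\pi\cdot\mathbf c\ge\sum_{k=0}^{N-1}(\sigma_{k+1}-\sigma_k)u_k$. Thus $\mathbb E\Psi(0,X)-\boldsymbol\pi\cdot\mathbf c\le\sigma_N\ell_1\le\ell$. ∎

## Appendix D: Proof of Theorem 3

We again take $\nu=1$.

*Response time.* Consider the divisible work admitted up to slot $t$, and let $o_i$ be the part still unserved after slot $t+1+i$. Then $o_0\le Z$. The whole backlog is at least $o_i$ and $s$ is nondecreasing, so FIFO service gives $o_{i+1}\le\psi(o_i)$ while the plan is in force.

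No work is admitted in the last $L-1$ slots of a frame, so the plan stays in force long enough for (P1) to give $o_{L-1}=0$. All work is thus served within $L$ slots, and each frame ends with $z=0$.

In step 3, every interval has length at most 1. It contains at most one point of $\zeta+\mathbb Z$, and contains one with probability equal to its length. Matching equal points on the two lines is exactly FIFO service. Hence each BS processes at most one task per slot, and each accepted task is processed between 1 and $L$ slots after its arrival. The divisible decisions in a frame do not depend on that frame's offset, so rounding preserves expected admissions and service.

*Energy.* A sleeping BS has $\hat\mu_m=0$, so (6) keeps $\pi_m<1+1/K$. Also by (6), the sum of $\hat\mu_m-c_m$ over consecutive frames is at most $K$ times the change in $\pi_m$, and hence at most $K+1$. Any $T$ consecutive slots consist of the service slots of consecutive whole frames and at most $2F$ other slots. This gives the bound $c_mT+(K+3)F$.

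*Utility.* Let $\mathbf y^*$ attain (1). Condition on the history before a frame. Apply Lemma 2 with $\mathbf y=\mathbf y^*$ in its first $F-L+1$ slots, and with $\mathbf y=0$ in the others. The potential terms cancel, since the frame starts and ends with $z=0$. As $\mathbf w\cdot\mathbf y^*\le N$,
$$\mathbb E\big[\mathbf w\cdot(\hat{\mathbf x}-\mathbf y^*)\big]\ge\mathbb E\big[\boldsymbol\pi\cdot(\hat{\boldsymbol\mu}-\mathbf c)\big]-\ell-\frac NK.\tag{13}$$

Let $\langle\cdot\rangle$ denote the average over the first $J$ frames. Squaring the second update in (6) and summing gives
$$\langle\pi_m(\hat\mu_m-c_m)\rangle\ge-\frac1{2K}.\tag{14}$$
Doing the same with $(w_n-w)^2$ gives, for every $w\in[0,1]$,
$$\langle(w_n-w)(\hat x_n-\gamma_n)\rangle\le\eta:=\frac K{2J}+\frac1{2K}.$$
Both inequalities hold on every sample path. Choose $w=1$ if $\langle\hat x_n\rangle<\langle\gamma_n\rangle$, and $w=0$ otherwise. Then
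$$\begin{aligned}g_n(\langle\hat x_n\rangle)&\ge g_n(\langle\gamma_n\rangle)+w\langle\hat x_n-\gamma_n\rangle\\&\ge\langle g_n(\gamma_n)+w_n(\hat x_n-\gamma_n)\rangle-\eta\\&\ge g_n(y_n^*)+\langle w_n(\hat x_n-y_n^*)\rangle-\eta.\end{aligned}$$
The first line uses monotonicity and the Lipschitz bound, the second uses concavity, and the third uses the choice of $\gamma_n$. Sum over $n$, take expectations, and apply (13), (14) and Jensen's inequality:
$$g(\bar{\mathbf y}(JF))\ge g^*-\ell-\frac{2N}K-\frac{NK}{2J}.\tag{15}$$
Letting $J\to\infty$ proves part 2, since an unfinished frame has a vanishing effect.

*The algorithm $\mathcal A_\infty$.* Its $K$th run lasts $K^3L$ slots. By (15), the expected throughput vector of that run has utility at least $g^*-\ell-5N/(2K)$. By concavity, the utility over the first $K$ runs is at least $g^*-\ell-O(N/K)$. The next run is only an $O(1/K)$ fraction of the elapsed time, so the Lipschitz bound gives the same estimate at intermediate times.

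Each BS exceeds its budget by $O(K^3L)$ tasks in total up to any time in the $K$th run, while $\Theta(K^4L)$ slots have elapsed. Letting $K\to\infty$ proves part 3. ∎
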